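# An Exponential Instability of the Modified Conjugate Residual Method under Worst-Case Rounding

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives an example in which rounding errors cost the Modified Conjugate Residual (MCR) method of Chandra, Eisenstat, and Schultz [3] nearly all of its digits. MCR has a short and a long recurrence for its direction vectors, and uses the long one when the step length is at most a threshold ε in modulus. The threshold replaces a test for zero in Luenberger's method [9], and the algorithm is described in [3] as stable once ε is large enough. Such hybrids are also treated in [1].

We show that, in the standard model of rounding, no fixed threshold makes the algorithm stable for all symmetric matrices. For unit roundoff $u=2^{-t}$ we construct a system whose order, norm, and condition number are at most $t^C$. We then choose five admissible perturbations such that no iterate has relative residual below $t^{-C}$. Thus $t$ bits of precision may yield only $O(\log t)$ bits of accuracy. The errors are chosen adversarially, and $C$ is very large. We make no claim about rounding to nearest or about typical problems.

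The losses of accuracy found earlier for related methods are of a different kind. Sleijpen, van der Vorst, and Modersitzki [14] found an error proportional to $\kappa(A)^2u$ in MINRES. Paige [10, 11], Greenbaum [4], and Greenbaum, Druskin, and Knizhnerman [5] explained why the Lanczos process still solves linear systems after orthogonality is lost. Sinha [13] gives exact rounding examples and sufficient precisions for Conjugate Gradients. With full orthogonalization, Jiránek, Rozložník, and Gutknecht [8] showed that one choice of direction suffers from stagnation and the other from a large residual reduction, and [7] switches between them. We know of no earlier example in which the switching in MCR amplifies errors exponentially in a power of the condition number.

Section 2 states the result. Section 3 finds the quantity that the switching amplifies and shows how to recover a matrix from prescribed recurrence coefficients. Sections 4 and 5 construct the coefficients, and sections 6 and 7 complete the proof.

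## 2. The MCR Method and the Main Result

Let $A$ be a symmetric non-singular $N\times N$ matrix. The computational version of MCR [3, (4.3)] updates a vector $s_k$ that represents $Ap_k$. It starts from $x_0=0$, $r_0=p_0=f$, $s_0=Af$, $p_{-1}=s_{-1}=0$, and computes

$$a_k=\frac{(r_k,s_k)}{(s_k,s_k)},\qquad x_{k+1}=x_k+a_kp_k,\qquad r_{k+1}=r_k-a_ks_k .$$

If $|a_k|>\varepsilon$, the step is *short*:

$$p_{k+1}=r_{k+1}+b_kp_k,\qquad s_{k+1}=Ar_{k+1}+b_ks_k,\qquad b_k=-\frac{(Ar_{k+1},s_k)}{(s_k,s_k)} .$$

Otherwise it is *long*:

$$p_{k+1}=s_k-\gamma_kp_k-\delta_kp_{k-1},\qquad s_{k+1}=As_k-\gamma_ks_k-\delta_ks_{k-1}.$$

Here $\gamma_k=(As_k,s_k)/(s_k,s_k)$. The scalar $\delta_k$ is $(s_k,s_k)/(s_{k-1},s_{k-1})$, multiplied by $-1/a_{k-1}$ if the preceding step was short.

In the standard model, the result of any operation may be multiplied by a factor in $[1-u,1+u]$. There is no overflow or underflow.

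**Theorem 2.1:** There is an absolute constant $C$ such that, for every sufficiently large integer $t$ and $u=2^{-t}$, there exist a real symmetric $A$ and a vector $f\ne0$ with

$$N\le t^C,\qquad 1\le\|A\|_2\le t^C,\qquad \kappa(A)\le t^C,$$

and the following property. For every $\varepsilon\in[1/t,t]$, MCR has an execution in which

(a) at most five computed vectors are perturbed, each component by a relative amount at most $u$, and all other operations are exact;

(b) every iterate satisfies $\|f-Ax_k\|_2\ge t^{-C}\|f\|_2$;

(c) between the first and last perturbations, $|a_k|>t$ at short steps and $|a_k|<1/t$ at long steps.

By (c), the failure is not caused by a small step length slipping through the test. By (b), no stopping rule repairs it.

**Corollary 2.2:** Fix $\varepsilon>0$. Suppose that $\inf_k\|f-Ax_k\|_2\le\Phi(n)\,u\,\|f\|_2$ holds in the standard model for all $u$, whenever $1\le\|A\|_2\le n$ and $N,\kappa(A)\le n$. Then $\Phi(n)\ge\exp(n^c)$ for all large $n$, where $c>0$ is absolute.

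This follows by taking $t=\lfloor n^{1/C}\rfloor$.

**Notation.** We put $h=t^{-C_0}$ and $w=h^8$. The symbol $\tilde O(X)$ denotes a quantity of norm at most $t^{C'}X$, where $C'$ is independent of $C_0$. The constant $C_0$ is chosen last, so that every term $\tilde O(h)$ is smaller than the fixed negative powers of $t$ with which it is compared. We write $\asymp$ for equality up to absolute constant factors, and $\mathbf 1_k$ for a coordinate vector.

## 3. Propagation of an Error

Write $s_k=\nu_kv_k$ with $\|v_k\|=1$, allowing either sign for $\nu_k$. Put $z_k=(r_k,v_k)$, and let $\Pi_k$ be the orthogonal projector onto $v_k^\perp$. Then $a_k=z_k/\nu_k$ and $r_{k+1}=\Pi_kr_k$. Put $\gamma_k=(Av_k,v_k)$ at all steps, and define $\beta_k$ by

$$\nu_{k+1}=\beta_k\nu_k\ \ \text{(long step)},\qquad \nu_{k+1}=-\beta_kz_k\ \ \text{(short step)}.\tag{3.1}$$

With the conventions $v_{-1}=0$ and $\beta_{-1}z_{-1}=-\nu_0$, the *defect* is

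$$E_k=Ar_k-\beta_{k-1}(z_kv_{k-1}-z_{k-1}v_k),\qquad E_0=0.\tag{3.2}$$

**Lemma 3.1:** Suppose that the only errors occur at long steps, where $As_k$ is replaced by $As_k-\nu_kg_k$ with $g_k\perp v_k$. At short steps define $g_k=\Pi_kE_k/z_k$. Then $v_{k+1}\perp v_k$, and

$$Av_k=\beta_{k-1}v_{k-1}+\gamma_kv_k+\beta_kv_{k+1}+g_k,\tag{3.3a}$$

$$\beta_{k-1}z_{k-1}+\gamma_kz_k+\beta_kz_{k+1}=(E_k,v_k)-(r_k,g_k),\tag{3.3b}$$

$$E_{k+1}=\Pi_kE_k-z_kg_k+(r_k,g_k)v_k,\tag{3.3c}$$

$$(r_k,v_i)=-\sum_{i<l<k}z_l(v_i,v_l),\qquad i<k.\tag{3.3d}$$

*Proof.* We use induction on $k$. Both formulas for $\delta_k$ give $\delta_k\nu_{k-1}/\nu_k=\beta_{k-1}$, which proves (3.3a) at a long step. At a short step, substitute (3.2) into $s_{k+1}=\Pi_k(Ar_k-z_kAv_k)$. The inner product of (3.3a) with $v_k$ gives the orthogonality.

For (3.3b), evaluate $(Ar_k,v_k)=(r_k,Av_k)$ by (3.2) and (3.3a). Substitution in $Ar_{k+1}=Ar_k-z_kAv_k$ gives (3.3c). Finally, (3.3d) follows from $r_{i+1}\perp v_i$. ∎

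An exact long step merely projects the defect. A short step gives

$$E_{k+1}=\frac{(r_{k+1},E_k)}{z_k}\,v_k .\tag{3.4}$$

The defect can therefore grow if orthogonality has been lost since the preceding short step. We shall make this happen repeatedly.

The mechanism needs consecutive long steps. If exact short steps occur at $j$ and at $j+1$ or $j+2$, with no error in between, (3.3d) shows that the second does not increase the defect. In a run without errors, the first two steps of a string of long steps satisfy $1=\gamma_ka_k+\beta_k^2a_{k+1}$, which requires $\varepsilon\|A\|(1+\|A\|)\ge1$. The experiments in [3], with $\varepsilon=10^{-4}$ and $\|A\|\le12$, lie outside this range.

We next reverse Lemma 3.1. Prescribe:

- a symmetric tridiagonal matrix $T$, with diagonal $\gamma_k$ and non-zero off-diagonal $\beta_k$;
- the numbers $\nu_0,z_0$ and the set of short steps;
- at long steps, errors $g_k\perp v_k$ in the span of $v_0,\dots,v_k$.

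Regard $v_0,\dots,v_{N-1}$ as a formal basis with Gram matrix $\Omega=(\omega_{ik})$, where $\omega_{kk}=1$ and $\omega_{k,k+1}=0$. Let $\omega_k$ be the column $(\omega_{ik})_{i<k}$, extended by zeros. Under (3.3a), the conditions $(Av_i,v_k)=(v_i,Av_k)$ for $i<k$ become

$$\beta_k\omega_{k+1}=(T-\gamma_k)\omega_k-\beta_{k-1}\omega_{k-1}+y_k,\tag{3.5}$$

where $y_k(i)=(g_i,v_k)-(v_i,g_k)$ for $i<k$, and $y_k(i)=0$ otherwise. This is the recurrence of Paige [10] and Simon [12] for the loss of orthogonality. We use it as a definition. Together with (3.3b–d), it determines $\Omega$, $z_k$, $E_k$, and $g_k$ successively, provided that $z_k\ne0$ at short steps.

Let $P_{lk}(\lambda)$ solve the recurrence $T\psi=\lambda\psi$ in $k$, with $P_{ll}=0$ and $P_{l,l+1}=1/\beta_l$. It is antisymmetric in $l,k$, and

$$\omega_k=\sum_{l<k}P_{lk}(T)\,y_l .\tag{3.6}$$

Here $T$ may be replaced by any leading section containing the indices below $k$.

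To close the last column, prescribe one more number $\beta_{N-1}\neq0$ and compute $\omega_N$ with $g_{N-1}=0$. Then redefine $g_{N-1}$ to have coordinates $\beta_{N-1}\Omega^{-1}\omega_N$. Let $G$ have the coordinates of the $g_k$ as its columns.

**Lemma 3.2:** If $\Omega$ is positive definite, the operator $A$ with matrix $T+G$ is symmetric for the inner product $\Omega$. Suppose also that $A$ is non-singular and that $f=\nu_0A^{-1}v_0$ satisfies $(f,v_0)=z_0$. Then MCR, with the prescribed steps and errors, generates the prescribed $v_k,z_k,E_k$ for $k<N$.

*Proof.* Symmetry is (3.5) together with the choice of the last column. The actual and formal quantities agree at $k=0$. If they agree through step $k$, they agree at $k+1$ by (3.3). ∎

## 4. A Chain of Mirrors

By (3.6), orthogonality is lost where $P_{lk}$ is large on the spectrum. We need a new loss between each two short steps, without further amplification of the earlier losses. We obtain it from periodic segments that amplify on disjoint parts of the spectrum. These are discrete Bragg mirrors, and we use the standard scattering formalism for Jacobi matrices [15].

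We shall use three classical inequalities [2] for a polynomial $Q$ of degree $n$:

- $\max_{[-2,2]}|Q|\le(n+1)\max_\phi|\sin\phi\;Q(2\cos\phi)|$ (Schur);
- $|Q'|\le n\max|Q|$ on the closed unit disk (Bernstein);
- within distance $n^{-2}$ of a real interval of length at least 1, $|Q|$ is at most an absolute constant times its maximum on the interval (Bernstein).

All our degrees are at most $t^{28}$. Hence bounds on intervals extend to their complex $t^{-56}$-neighborhoods.

Let $B$ be symmetric and tridiagonal, with zero diagonal and with the *bond* $c_i$ joining sites $i$ and $i+1$, $i\ge0$. In its *first stage*,

$$c_i^2=(1-\tanh\sigma_i)(1+\tanh\sigma_{i+1}).$$

Such a chain has norm at most 2, since

$$2c_i|\psi_i\psi_{i+1}|\le(1-\tanh\sigma_i)\psi_i^2+(1+\tanh\sigma_{i+1})\psi_{i+1}^2 .$$

Let $U(\phi)$ be rotation by $\phi$, and consider

$$\binom{X_{i+1}}{Y_{i+1}}=U(\phi)\begin{pmatrix}e^{-\sigma_i}&0\\0&e^{\sigma_i}\end{pmatrix}\binom{X_i}{Y_i}.\tag{4.1}$$

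Eliminating $Y$ gives $e^{-\sigma_i}X_{i+1}+e^{-\sigma_{i-1}}X_{i-1}=\cos\phi\,(1+e^{-2\sigma_i})X_i$. Thus $\psi_i=X_i(1+\tanh\sigma_i)^{-1/2}$ solves $B\psi=2\cos\phi\;\psi$.

Let $\sigma=t^{-5}$, and for $j\le t$ let $q_j\le t^2$ be the $j$th odd prime. *Mirror $j$* is a succession of periods of $q_j$ sites. In each period $\sigma_i=\sigma$ at the first site, $\sigma_i=-\sigma$ at the third, and $\sigma_i=0$ elsewhere. Outside the mirrors $\sigma_i=0$. The matrix of one period is

$$M_j=U((q_j-2)\phi)\begin{pmatrix}\cos2\phi&-e^{2\sigma}\sin2\phi\\e^{-2\sigma}\sin2\phi&\cos2\phi\end{pmatrix}.$$

The mirror has *strength* $H_j\in[4,2^{3t}]$ if its number of periods is the least $n$ with $\max_\phi\|M_j^n\|\ge H_j$. This maximum is then at most $2H_j$. At $\phi=\pi/q_j$,

$$-\tfrac12\operatorname{tr}M_j=1+2\sinh^2\!\sigma\,\sin^2(2\pi/q_j).$$

The spectral radius there is at least $1+\sigma/q_j$. So the mirror has $O(t^8)$ periods and $O(t^{10})$ sites.

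We mark even sites $i_0=4t^{14}$, $i_1=8t^{14}$, $i_2,\dots,i_J$, where $J\le t$ and

$$L_j=i_{j+1}-i_j\in[4t^{14},8t^{14}].$$

For $1\le j<J$, mirror $j$ begins at site $i_j+t^{14}$. The *second stage* begins at site $i_J+2t$. It has $t^{27}$ pairs of sites, with

$$c_{2n}=2(1+m),\qquad c_{2n+1}=2,\qquad m=t^{-25}.$$

Let $Q_{li}(\mu)$ be the analogue of $P_{lk}$ for $B$, and put $\chi_i=Q_{0i}(0)$. Then $\chi$ vanishes at even sites, and $B\chi=\mathbf 1_0$. Define

$$I_1=\{m\le|\mu|\le2\},\qquad I_2=\{2m(1-t^{-4})\le|\mu|\le4+2m\}.$$

**Lemma 4.1:**

(a) In the first stage, products of consecutive bonds are $\asymp1$, and $Q_{li}=\tilde O(H)$ on $[-2,2]$. Here $H$ is the largest strength of a mirror meeting $[l,i]$, or 1 if there is none.

(b) In the first stage and the next $2t+2$ sites, $Q_{li}(0)=O(1)$, and $|\chi_i|\asymp1$ for odd $i$.

(c) Leading sections of even order within the first stage have spectrum in $I_1$. The spectrum of $B$ lies in $I_2$.

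(d) For $l,i$ in the second stage, $Q_{li}=\tilde O(1)$ on $I_2$.

*Proof.* The statement on products follows from $\sum\sigma_i^2=O(1/t)$.

Call $\{\phi:|\sin q_j\phi|<t^{-3}|\sin2\phi|\}$ the *window* of mirror $j$. Each of its points is within $\pi/(2t^3q_j)$ of a number $\pi n/q_j$ with $q_j\nmid n$. Different windows are therefore at least $t^{-4}$ apart.

Outside the window, $M_j=U(q_j\phi)+O(t^{-2}|\sin q_j\phi|)$. The quadratic form $\det(X,M_jX)$ is invariant under $M_j$ and equals $\sin(q_j\phi)\|X\|^2(1+O(t^{-2}))$. Hence $\|M_j^n\|\le1+O(t^{-2})$ for all $n$. (If $\sin q_j\phi=0$, then $M_j$ is a rotation.)

Every product of consecutive matrices (4.1) thus has norm $O(H)$. This gives $\sin\phi\;Q_{li}(2\cos\phi)=O(H)$, and Schur's inequality proves (a).

The point $\phi=\pi/2$ is in no window, so there the products and their inverses are bounded. Since also $(1+m)^{t+1}\le2$, this proves (b).

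The non-zero entries of the inverse of an even section have the form $\pm\chi_{i'}/(c_{i-1}\chi_i)$, with $i\le i'$ odd. In the first stage, which has $O(t^{15})$ sites, the inverse therefore has norm $O(t^{15})$. For the whole of $B$, the entries with $i$ in the second stage form a matrix of norm at most $1/(2m)$. The others have Frobenius norm $O((t^{15}/m)^{1/2})=O(t^{-5}/m)$. Since $\|B\|\le4+2m$, (c) follows.

In the second stage, the transfer matrix of one period is bounded and has determinant 1. Its half-trace is $-1+(\mu^2-4m^2)/(8+8m)$, which on $I_2$ lies in $[-1-m^2t^{-4},1]$. Its $n$th power is thus $O(ne^{2nmt^{-2}})$, and $n\le t^2/m$. ∎

The next lemma shows that the amplified error reaches the place where (3.4) needs it.

**Lemma 4.2:** Given $i_0,\dots,i_j$ and mirrors $1,\dots,j$, there is an even $i_{j+1}$ with $0\le L_j-L_{j-1}\le t^{12}+2$ such that

$$S_j=\sum_{i_j<i<i_{j+1}}\chi_i\,\big(Q_{i_j,i}(B)\big)_{i_j,\,i_{j-1}}$$

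satisfies $|S_j|\ge ct^{-12}H_j$, with $c>0$ absolute.

*Proof.* Translate $i_j$ to 0, and put $L=L_{j-1}$ and $\mu=\zeta+\zeta^{-1}$. The solution equal to $\zeta^{-i}$ on the left of mirror $j$ has the form $F_j(\zeta)\zeta^{-i}+\hat F_j(\zeta)\zeta^i$ on its right. Put $F_0=1$.

In the coordinates $X\pm\sqrt{-1}\,Y$, the rotation in (4.1) is diagonal with entries $\zeta^{\pm1}$. The other factor has entries $\cosh\sigma_i$ and $-\sinh\sigma_i$. Hence $F_j$ is an even polynomial of degree $O(t^{10})$ with $F_j(0)\ne0$. On the unit circle,

$$|F_j|=\tfrac12\big(\|M_j^n\|+\|M_j^n\|^{-1}\big)\ge1,$$

where $n$ is the number of periods. There is no zero inside the disk, because it would give the two-sided chain containing only this mirror an eigenvalue outside $[-2,2]$.

Let $Q$ have degree at most $L+t^{12}$. The entry $Q(B)_{0,-L}$ involves only bonds within $t^{12}$ of $[-L,0]$. We may therefore compute it in the two-sided chain containing only mirror $j-1$. The corresponding resolvent entry is $\zeta^L/((\zeta^{-1}-\zeta)F_{j-1}(\zeta))$. By Cauchy's formula, $Q(B)_{0,-L}$ is the constant term at $\zeta=0$ of

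$$Q(\zeta+\zeta^{-1})\,\zeta^L/F_{j-1}(\zeta).$$

For $L<i\le L+t^{12}+1$,

$$(\zeta^{-1}-\zeta)Q_{0i}=F_j(\zeta)\zeta^{-i}+\hat F_j(\zeta)\zeta^i-F_j(1/\zeta)\zeta^i-\hat F_j(1/\zeta)\zeta^{-i}.$$

All exponents in $\hat F_j$ are $-2t^{14}+O(t^{10})$. After multiplication by $\zeta^L$, the last three terms contain only positive powers. Consequently

$$Q_{0i}(B)_{0,-L}=\Psi_{i-L-1},\qquad\text{where}\quad \Psi(\zeta)=\sum_n\Psi_n\zeta^n=\frac{F_j(\zeta)}{(1-\zeta^2)F_{j-1}(\zeta)} .$$

Let $|F_j|$ attain its maximum on the circle at $e^{\sqrt{-1}\phi}$. Then $\phi$ lies in window $j$. Put $\zeta_*=(1-t^{-11})e^{\sqrt{-1}\phi}$. Bernstein's inequality gives $|F_j(\zeta_*)|\ge H_j/4$.

On the circle, $|F_{j-1}|\le2$ within $t^{-4}$ of $\phi$, and $|F_{j-1}|\le2^{3t+1}$ elsewhere. The latter set has harmonic measure $O(t^{-7})$ at $\zeta_*$. Hence $|F_{j-1}(\zeta_*)|\le3$, and $|\Psi(\zeta_*)|\ge H_j/24$.

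Since $|\Psi_n|\le2(n+1)H_j$, the terms with $n>t^{12}$ contribute $o(H_j)$ at $\zeta_*$. So $|\Psi_n|\ge H_j/(50t^{12})$ for some even $n\le t^{12}$. The sums $S_j$ for $L_j=L+n$ and $L_j=L+n+2$ differ by $\Psi_n$ times an odd-indexed entry of $\chi$. By Lemma 4.1(b), one of them has the required size. ∎

## 5. The Model Matrix

We now embed $B$ in a matrix $T$ for which the threshold test will select the marked sites.

Let $\bar z$ equal $\chi$, except that $\bar z_i=h^4$ at $i=i_0,i_2,i_3,\dots,i_J$. Let $D$ be diagonal and zero at even sites, with

$$D_i=-(c_{i-1}\bar z_{i-1}+c_i\bar z_{i+1})/\chi_i\qquad(i\text{ odd}).$$

Then $\|D\|=O(h^4)$ and $(B+D)\bar z=\mathbf 1_0$. We make one exception: at the *tuning site* $i_*=i_J+4t+1$, the entry $D_*$ is a parameter in $[-h,h]$.

Start from $w(B+D)$, whose sites we call *light*. To each pair $2n,2n+1$ add a *heavy* site; the three form *cell* $n$. The heavy site has diagonal entry $\Lambda_n=w^{-2}-w^2\xi_n^2$. It is coupled to site $2n$ by $\xi_n$ and to site $2n+2$ by $-w^2c_{2n}c_{2n+1}/\xi_n$. Here

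$$\xi_0=1,\qquad \xi_{n+1}=\frac{\xi_n\tau_n}{c_{2n}c_{2n+1}},$$

with $\tau_n=1$ in the first stage and $\tau_n=4(1+m)$ in the second. Thus $\xi_n\asymp1$.

In the plane of site $2n+1$ and the heavy site, take the orthonormal basis

$$(wc_{2n},\ \xi_n)/\beta_{3n},\qquad(\xi_n,\ -wc_{2n})/\beta_{3n},\qquad \beta_{3n}=(\xi_n^2+w^2c_{2n}^2)^{1/2}.$$

Give these vectors the indices $3n+1$ and $3n+2$, and give site $2n$ the index $3n$. The resulting matrix $T$ is tridiagonal, with

$$\beta_{3n+1}=\frac{wc_{2n}\xi_n(wD_{2n+1}-\Lambda_n)}{\beta_{3n}^2},\qquad \beta_{3n+2}=\frac{wc_{2n+1}\beta_{3n}}{\xi_n}.$$

The three off-diagonal entries of a cell have sizes $\asymp1$, $1/w$, and $w$, and

$$\beta_{3n}\beta_{3n+1}\beta_{3n+2}=w^2c_{2n}c_{2n+1}(wD_{2n+1}-\Lambda_n).\tag{5.1}$$

Put $I_1'=[-2,2]$ and $I_2'=[-8-8m,8+8m]$.

**Lemma 5.1:** There is an absolute integer $C_1\ge1$, independent of $C_0$, with the following properties.

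(a) Every eigenvalue of a leading section of $T$ made of whole first-stage cells is either $wμ$ with $\mu$ within $O(h)$ of $I_1$ (*light*), or $w^{-2}+w^4\mu$ with $\mu$ within $O(h)$ of $I_1'$ (*heavy*). The same holds for $T$ with $I_2,I_2'$.

(b) For $3\le l\le k$ in the first stage,

$$P_{lk}(w\mu)=\tilde O(H/w)\ \text{ on }I_1,\qquad |P_{lk}(w^{-2}+w^4\mu)|\le w^{-C_1}\ \text{ on }I_1'.$$

Here $H$ is as in Lemma 4.1(a), for the cells from that of $l$ to that of $k$. These bounds hold on $I_2,I_2'$ with $H=1$ for $l\le k\le N$, if $l$ is no earlier than $C_1+2$ cells before the second stage.

(c) In the first stage, the light coordinates of the sequence $wP_{3n,\cdot}(w\mu)$ are $Q_{2n,i}(\mu)+\tilde O(hH)$ on $I_1$.

*Proof.* Let $\lambda=w\mu$ with $\mu$ bounded. Eliminating the heavy sites from $\lambda-T$ leaves the Schur complement $w(\mu-B-D+O(w))$.

Let $\lambda=w^{-2}+w^4\mu$ with $\mu$ bounded. The inverse of the light block is $w^2+O(w^5)$. Eliminating it leaves $w^4(\mu+K+O(w))$, where $K$ is tridiagonal with zero diagonal and bonds $\tau_n$.

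By Weyl's inequality, every eigenvalue is within $O(1)$ of $0$ or of $w^{-2}$. The same eliminations first show that the corresponding $\mu$ is bounded, and then give (a).

For the other parts we use the formula

$$P_{lk}(\lambda)=\frac{\det(\lambda-T_{(l,k)})}{\beta_l\cdots\beta_{k-1}},$$

where $T_{(l,k)}$ is the section on the indices strictly between $l$ and $k$. We also need a determinant estimate. Let $X$ be real symmetric of order at most $t^{28}$, with singular values $\alpha_i$, and let $\|\Delta\|\le t^{-70}$. Expansion in an eigenbasis (cf. [6]), convexity, and the Cauchy–Schwarz inequality give

$$\begin{aligned}|\det(X+\Delta)-\det X|&\le\prod(\alpha_i+\|\Delta\|)-\prod\alpha_i\\&\le t^{70}\|\Delta\|\prod(\alpha_i+t^{-70})\\&\le2t^{70}\|\Delta\|\,\big|\det(X+\sqrt{-1}\,t^{-56})\big|.\end{aligned}\tag{5.2}$$

Apply (5.2) to the first Schur complement. By (5.1) and Lemma 4.1,

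$$wP_{3n,3n'}(w\mu)=Q_{2n,2n'}(\mu)+\tilde O(hH).$$

The light coordinates of any solution satisfy $(\mu-D_i)\psi_i=c_{i-1}\psi_{i-1}+c_i\psi_{i+1}$ for odd $i$. Its heavy coordinates are $O(w^2)$ times the adjacent even ones. Since $|\mu|\ge m$, this proves (c). Applied in both $l$ and $k$, it proves the light bound in (b).

Next apply (5.2) to the second Schur complement, for a section of whole cells. In each stage $K$ has constant bonds, so its normalized determinants are Chebyshev polynomials of the second kind. Hence $\beta_lP_{lk}=\tilde O(1)$ for $l\equiv2$ and $k\equiv0\pmod 3$.

The remaining values are found from these by inverting $2\times2$ blocks. The large eigenvalue of the block $\{3n+1,3n+2\}$ is $\Lambda_n$. That of the block $\{3n,3n+1\}$ is $w^{-2}-c_{2n}^2/\xi_n^2+O(w^2)$. Both are at least a constant times $w^2$ away from $\lambda$, so only a fixed power of $w$ is lost. Values with $|k-l|=O(1)$ are bounded by such a power directly.

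For the second stage use Lemma 4.1(d). A bounded number of preceding cells changes the transfer matrices of $B$ and $K$ by bounded factors. ∎

Take $\nu_0=w$ and $z_0=0$.

**Lemma 5.2:** Up to the tuning cell, and as long as the right sides of (3.3b) are at most $w^2$ in modulus, the light coordinates of $z$ are $\bar z+\tilde O(w)$ and its heavy coordinates are $\tilde O(w^2)$.

*Proof.* Eliminating the heavy sites gives $(B+D+O(w))z=\mathbf 1_0+O(w)$. With $z_0$ given, the rows of $B$ form a triangular system. Its inverse has entries $\pm Q_{li}(0)=O(1)$. A Neumann series gives the result. ∎

## 6. Growth of the Defect

Put $k_j=3i_j/2$. We prescribe short steps at $k_0,k_2,k_3,\dots,k_J$ and long steps elsewhere. The first two perturbations are

$$g_{k_1}=\eta_1v_{k_0},\qquad g_{k_1+2}=h^2\eta_1\,\Pi_{k_1+2}v_{k_1},\qquad\eta_1=u^3.$$

Let $e_1=-h^2\eta_1z_{k_1+2}$. For $j\ge2$ define $e_j$ and $\eta_j$ by

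$$E_{k_j+1}=e_jv_{k_j},\qquad \eta_j=e_{j-1}/z_{k_j}.$$

Put $C_2=2C_1+5$. We build the chain successively. While $|e_j|<w^{C_2}$, we give mirror $j$ the strength

$$H_j=h^2w/|\eta_j|$$

and choose $i_{j+1}$ by Lemma 4.2. The first index with $|e_j|\ge w^{C_2}$ is $J$.

**Theorem 6.1:** The construction is well defined and ends with $J\le t$. For $1\le j<J$,

$$ct^{-12}h^{-2}\le|e_{j+1}/e_j|\le\tilde O(h^{-2}).\tag{6.1}$$

For all $k\le N$ and all $D_*\in[-h,h]$,

$$\omega_k=\tilde O(h^2).\tag{6.2}$$

*Proof.* We first treat the first stage, by induction on $j$. Assume (6.1) for the earlier indices and (6.2) through $k_j$. Assume also that

$$g_{k_j}=\eta_j\big(v_{k_{j-1}}+\tilde O(h^2)\big),\qquad|\eta_j|\le w^{C_2-1},\qquad \eta_{j-1}=\tilde O(h^2|\eta_j|),\tag{6.3}$$

and likewise for the earlier indices, with $\eta_0=0$. This is true for $j=1$. In particular the strengths decrease and lie in $[4,2^{3t}]$. Through index $k_{j+1}$ we use the section of $T$ on the indices below $k_{j+1}$.

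*Size of the overlaps.* As long as the part of $\Omega$ already constructed is within $1/2$ of the identity, $y_l=\tilde O(|\eta_i|)$ for $k_i\le l<k_{i+1}$. By Lemma 5.1, the light part of its contribution to (3.6) is $\tilde O(|\eta_i|H_i/w)=\tilde O(h^2)$. The heavy part is

$$\tilde O(w^{C_2-1-C_1}).\tag{6.4}$$

This proves (6.2) one column at a time and keeps $\Omega$ close to the identity. From (6.3) it uses only the size and monotonicity of the $|\eta_i|$ and the bound $\|g_{k_i}\|\le2|\eta_i|$. Hence the constants do not accumulate with $j$.

By (3.3c) and Lemma 5.2, $|e_1|\asymp h^2\eta_1$ and $E_{k_1+3}=e_1(v_{k_1}+\tilde O(h^2))$. Each exact long step does not increase $\|E_k\|$, and changes $E_k$ by $\tilde O(h^2\|E_k\|)$. Therefore

$$E_{k_{j+1}}=e_j\big(v_{k_j}+\tilde O(h^2)\big).\tag{6.5}$$

The right sides of (3.3b) so far are below $w^2$, so $z_{k_{j+1}}\asymp h^4$. By (3.4) and (3.3d),

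$$\frac{e_{j+1}}{e_j}=-\frac1{z_{k_{j+1}}}\Big(\sum_{k_j<k\le k_{j+1}}z_k\,\omega_{k_j,k}+\tilde O(h^4)\Big).\tag{6.6}$$

*Sources before $k_j$.* Write $b=k_j$ and $R=(\lambda-T)^{-1}$. Express $P$ and $R$ through the solutions satisfying the left and right boundary conditions. This gives

$$P_{lb'}R_{ab}=R_{al}R_{b'b}-R_{ab'}R_{lb}\qquad(a\le l\le b'\le b).$$

We also have

$$P_{lk}=\beta_{b-1}\big(P_{lb}P_{b-1,k}-P_{l,b-1}P_{bk}\big).$$

For $a<l<b<k$ it follows that

$$|P_{lk}R_{ab}|\le2|\beta_{b-1}|\,\|R\|^2\big(|P_{b-1,k}|+|P_{bk}|\big).$$

The strengths of the earlier mirrors do not enter this bound.

Integrate over the boundaries of the $t^{-56}$-neighborhoods of $I_1$ and $I_1'$, in the scaled variables of Lemma 5.1. The light contours have length $O(w)$, and on them $R=\tilde O(1/w)$. The heavy contour has length $O(w^4)$, and on it $R=\tilde O(w^{-4})$. Since $|\beta_{b-1}|\asymp w$,

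$$P_{lk}(T)_{ba}=\tilde O\big(H_j/w+w^{-C_1-3}\big).$$

The vector $y_l$ is supported on $a<l$ and is $\tilde O(h^2|\eta_j|)$. These sources therefore contribute $\tilde O(h^4)$ to $\omega_{k_j,k}$.

*Sources from $k_j$ on.* By (6.2) and (6.3),

$$y_{k_j}=-\eta_j\mathbf 1_{k_{j-1}}+\tilde O(h^2|\eta_j|),$$

and $y_l=\tilde O(h^2|\eta_j|)$ for $k_j<l<k_{j+1}$. Altogether,

$$\omega_{k_j,k}=-\eta_j\,P_{k_j,k}(T)_{k_j,k_{j-1}}+\tilde O(h^4).$$

On the light contours, the light block of $R$ is $w^{-1}\big((\mu-B)^{-1}+\tilde O(h)\big)$. Cauchy's formula, Lemma 5.1(c), and Lemma 5.2 now give

$$\sum_{k_j<k\le k_{j+1}}z_k\,\omega_{k_j,k}=-\frac{\eta_j}{w}S_j+\tilde O(h^3).$$

By Lemma 4.2, the first term has modulus at least $ct^{-12}h^2$. By (6.2), the sum is $\tilde O(h^2)$. So (6.6) proves (6.1).

The hypotheses (6.3) for $j+1$ follow from (6.5) and $|e_j|<w^{C_2}$. Here we use that $|\eta_{j+1}/\eta_j|\asymp|e_j/e_{j-1}|$ for $j\ge2$, and $|\eta_2/\eta_1|\asymp h^{-2}$.

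Each cycle multiplies the defect by at least $t$. Hence $J=O(t/\log t)\le t$, the $L_j$ remain in their prescribed range, and $w^{C_2}\le|e_J|\le w^{C_2-1}$. The bound (6.2) extends to the end of the first stage as above.

*The second stage.* Let $b\equiv0\pmod 3$ lie $C_1+1$ cells before the second stage. For $k>b$,

$$\omega_k=\beta_{b-1}\big(P_{b-1,k}(T)\omega_b-P_{b,k}(T)\omega_{b-1}\big)+\sum_{b\le l<k}P_{lk}(T)y_l .$$

By Lemma 5.1(b), the sum obeys (6.4), and the light part of the first term is $\tilde O(h^2)$.

The heavy part of $\omega_b$ has norm at most $2\|(w^2T)^{C_1}\omega_b\|$. The latter vector is unchanged if $T$ is replaced by its first-stage section. By (6.4) it is therefore $\tilde O(w^{3C_1}+w^{C_2-1-C_1})$. The same holds for $\omega_{b-1}$. After multiplication by $w^{-C_1}$ these terms are still $\tilde O(w^2)$. This proves (6.2), again one column at a time. ∎

## 7. Loss of Accuracy

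*Proof of Theorem 2.1.*

*The matrix.* By (6.2), $\Omega=I+\tilde O(h^2)$. Since $|\beta_{N-1}|\asymp w$, we have $G=\tilde O(wh^2)$. By Lemma 5.1(a), $\|T\|\asymp w^{-2}$ and $T^{-1}=\tilde O(1/w)$. The operator of Lemma 3.2 therefore satisfies

$$\|A\|\asymp w^{-2},\qquad A^{-1}=\tilde O(1/w),\qquad N\le t^{28}.$$

The light coordinates of $f=wA^{-1}v_0$ are $(B+D)^{-1}\mathbf 1_0+\tilde O(h^2)$, and $f=\tilde O(1)$. The vector $(B+D)^{-1}\mathbf 1_0$ equals $\chi$ at odd sites. At site 0 it equals $-\chi^TD\chi$, which vanishes when $D_*=0$. Hence

$$(f,v_0)=-D_*\chi_{i_*}^2+\tilde O(h^2).$$

This is continuous in $D_*$, because the first stage does not depend on $D_*$. It changes sign on $[-h,h]$. Choose a zero. Lemma 3.2 then applies.

*The threshold test.* Divide $A$ by $\theta=t^{2/L_0}$, keeping $f$. For a given pattern of steps, and with the errors scaled accordingly, this leaves $v_k$ and $z_k$ unchanged. In terms of the unscaled coefficients, put $W_k=|z_k/(\beta_0\cdots\beta_{k-1})|$. If $l$ is the last short step before $k$, then (3.1) gives

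$$|a_k|=\theta^{k-l}W_k/W_l .$$

If there has been no short step, take $l=-1$ and $W_{-1}=w$.

By (5.1) and Lemmas 4.1 and 5.2, $W_k\asymp h^4$ at the prescribed short steps. At all other indices up to the tuning cell, $W_k=\tilde O(h^8)$. In this range $\theta^{k-l}=\tilde O(1)$, and $\theta^{k-l}\ge t^3$ between consecutive prescribed short steps.

Before $k_0$ the defect is zero, so the choices made there do not matter, and step $k_0$ is short in any case. By induction, $|a_k|>t$ at the later prescribed short steps, and $|a_k|=\tilde O(h^4)<1/t$ at the others.

From the tuning cell on, use $|z_k|\le\|f\|$. The product of the $\beta$'s grows by a factor $4+o(1)$ per cell in the second stage, while $\theta^3=1+o(1)$. Thus $|a_k|=\tilde O(2^{-t}h^{-4})$ there. Every $\varepsilon\in[1/t,t]$ therefore reproduces the prescribed pattern from $k_0$ on. From here on $A$ denotes the scaled matrix.

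*The iterates up to $K=N-3$.* Put $d_k=(Ap_k-s_k)/\nu_k$ and $\mathcal V=\operatorname{span}(v_{k_0},v_{k_1},v_{k_1+2})$. The first two errors lie in $\mathcal V$. Hence so do $d_k$ and $f-Ax_k-r_k$.

At exact long steps,

$$\beta_{k-1}d_{k-1}+\gamma_kd_k+\beta_kd_{k+1}=0.$$

The equation at an odd light site beyond the tuning site then gives $d_{3n+3}=-(1+m)d_{3n}$.

The third perturbation is made at the first multiple $k$ of 3 beyond the tuning cell. It changes $p_k$ so that $d_k$ changes by $\pm u^3v_{k_0}$. This does not affect $r$ or $s$, and the inclusions in $\mathcal V$ persist. For one choice of sign $\|d_k\|\ge u^3$, and so

$$\|d_K\|\ge u^3(1+m)^{t^{27}-t-2}\ge e^{t^2/2}.\tag{7.1}$$

For $k\le k_J+1$, the coordinate of $f-Ax_k$ along $v_{k_J+2}$ equals that of $f$, and has modulus $\asymp1$. For $k_J+2\le k\le K$, consider the coordinate of $A(f-Ax_k)$ along $v_{k_J}$. The space $A\mathcal V$ contributes nothing to it. By (3.2) and (3.3c), it therefore equals $e_J/\theta$. Since $|e_J|\ge w^{C_2}$,

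$$\|f-Ax_k\|\ge t^{-C}\|f\|,\qquad k\le K.$$

The same argument gives $\|r_K\|\ge t^{-C}$.

*All later iterates.* Adding $u^3v_K$ to $r_K$ changes $x_{K+1}$ by $u^3p_K/\nu_K$. By (7.1), this change has norm at least $2u^{-4}$. Thus $\|x_{K+1}\|\ge u^{-4}$ either with or without this fourth perturbation, and we choose accordingly. In both cases $|a_K|<1/t$.

The fifth perturbation adds to $x_{K+1}$ a vector $\Delta$ of norm $u^{-2}$, with $A\Delta$ orthogonal to $\mathcal V'=\mathcal V+\operatorname{span}(v_K)$. Whichever steps follow, $Ap_k-s_k$ stays in $\mathcal V'$, and $\|r_k\|\le2\|f\|$. For every $k>K$ reached by the algorithm,

$$f-Ax_k\in r_k-A\Delta+\mathcal V'.$$

Hence $\|f-Ax_k\|\ge\|A\Delta\|-2\|f\|\ge\|f\|$. This proves (b) and (c).

*Size of the perturbations.* Each perturbation has norm at most $u^2$ times that of the vector perturbed. For the third, note that $Ap_k/\nu_k$ has coordinate 1 along $v_k$.

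The five vectors do not depend on $\varepsilon$. In a uniformly random orthonormal basis, a given component of a unit vector is below $N^{-2}$ in modulus with probability $O(N^{-3/2})$. So there is an orthonormal basis in which every component of each of the five vectors has modulus at least $N^{-2}$ times the norm of that vector. Write $A$ and $f$ in this basis. Each component then changes by a relative amount at most $N^2u^2\le u$, which proves (a). ∎
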